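\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[authoryear,round]{natbib}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\kmax}{k\text{-}\mathrm{max}}
\newcommand{\imax}{i\text{-}\mathrm{max}}
\newcommand{\QED}{$\blacksquare$}

\title{\large\textbf{An Elementary Proof of Dimension-Free Anticoncentration for Gaussian Order Statistics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A short proof is given of Kozbur's bound $2\eps k(1+\Ep[\|X\|_\infty])$ on the probability that the $k$th largest of arbitrarily correlated, jointly Gaussian, standardized variables $X_1,\dots,X_p$ falls in an interval of length $\eps$. The proof uses a union bound, one regression, and the identity $\phi'(t)=-t\phi(t)$ for the standard Gaussian density. It yields the smaller bound $\eps k\,\Ep[\|X\|_\infty]$, which for every $k$ is optimal up to a factor of $\pi$.
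\end{abstract}

\textbf{Introduction}

Fix integers $1\leq k\leq p$. For $x\in\mathbb R^p$, write $\kmax(x)$ for the $k$th largest of $x_1,\dots,x_p$, counted with multiplicity. Write $t^+=\max(t,0)$, and let $\phi$ be the standard Gaussian density. This note proves the following.

THEOREM 1. \textit{Suppose that $X\sim\mathsf N(0,\Sigma)$, where $\Sigma$ is a possibly singular $p\times p$ covariance matrix with unit diagonal. For all $\eps\geq0$,}
$$\sup_{y\in\mathbb R}\Pr(\kmax(X)\in[y,y+\eps])\ \leq\ \eps\,\Ep\Big[\sum_{i=1}^k(\imax(X))^+\Big]\ \leq\ \eps k\,\Ep[\|X\|_\infty].$$

In particular, the left side is at most $2\eps k(1+\Ep[\|X\|_\infty])$, which is the main theorem of \citet{kozbur}. The proof of Theorem 1 follows a review of earlier work, none of whose results it uses. The note ends with a consequence for multiple testing, an example showing sharpness, and an extension to arbitrary means and positive variances.

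For $k=1$, the work of \citet{nazarov} gives an anticoncentration bound of order $\eps\sqrt{\log p}$, and \citet{cck} gave a dimension-free one. The latter authors show that the density of $\max(X)$ is $\phi$ times a nondecreasing function. They deduce that this density is at most the Gaussian hazard rate times $\Pr(\max(X)\geq y)$. They then control the first factor by Mills' inequality and the second by the Gaussian concentration inequality. \citet{kozbur} reaches general $k$ through an auxiliary variable drawn at random from the $k$ largest components. He derives a formula for its density, shows that it factors in the same way, appeals to the estimates just described, and returns to $\kmax(X)$ by a coupling. A bound of the same form appears in Proposition 3.2 of \citet{ding}. \citet{giessing} studies bounds expressed instead through the variance of the order statistic.

The case $k=1$ of Theorem 1, with the same constant and with arbitrary means, is Theorem 1 of \citet{ck}; see also \citet{cckk} for rectangles. Chernozhukov and Koike smooth the maximum, integrate by parts, discard a Laplacian that is nonnegative by convexity, and take two limits. That argument does not apply directly to $\kmax$, which is not convex for $k\geq2$. Their result can be transferred by the sampling method of \citet{cs}, keeping each component with probability $1/k$. However, this costs a factor $k(1-1/k)^{1-k}$, which exceeds $2k$ once $k\geq3$.

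Close in method to this note is Theorem 2.1 of \citet{shen}, which builds on \citet{bfs} and concerns the gap $\max(X)-\kmax(X)$. There, regression on the maximizing component produces disjoint threshold events, whose contributions add up to a bound in terms of an expected maximum.

The idea here is to bound the contribution of each component by its own expected size on the event that it is among the $k$ largest. To make this precise, say that index $l$ is \textit{ahead of} index $j$ in $x\in\mathbb R^p$ if $x_l>x_j$, or if $x_l=x_j$ and $l<j$. This totally orders the indices. Let $A(x)$ consist of the first $k$ of them, so that $j\in A(x)$ exactly when fewer than $k$ indices are ahead of $j$.

LEMMA 1. \textit{Under the assumptions of Theorem 1, for every index $j$ and every interval $B$ of length $\eps$,}
$$\Pr(j\in A(X),\ X_j\in B)\ \leq\ \eps\,\Ep\big[X_j^+\mathbf 1\{j\in A(X)\}\big].$$

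The proof keeps one observation from \citet{cck} and \citet{kozbur}: when the residuals from regression on $X_j$ are held fixed, raising $X_j$ cannot worsen its rank. It combines this with the identity $\phi(t)=\int_t^\infty u\phi(u)\,du$, familiar from the proof of Stein's lemma \citep{stein}. Summing over $j$ then produces the expectation in Theorem 1 directly. No auxiliary variable, density formula, Mills ratio, concentration inequality or smoothing is needed.

\textbf{Proof of Lemma 1}

Let $s$ be the $j$th column of $\Sigma$ and write $X=V+X_js$. The vector $V$ is uncorrelated with $X_j$, and hence independent of it by joint Gaussianity. Fix a value $v$ of $V$ and let
$$H=\{t\in\mathbb R:\ j\in A(v+ts)\}.$$
Since $s_l\leq1=s_j$ for all $l$, increasing $t$ moves no new index ahead of $j$. Thus every $t\in H$ satisfies $[t,\infty)\subseteq H$, and so
$$\phi(t)=\int_t^\infty u\,\phi(u)\,du\ \leq\ \int_H u^+\phi(u)\,du.$$
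Integrating over $t\in B\cap H$ gives $\int_{B\cap H}\phi(t)\,dt\leq\eps\int_Hu^+\phi(u)\,du$. This is the claimed inequality conditional on $V=v$, and averaging over $V$ completes the proof. \ \QED

\textbf{Proof of Theorem 1}

Let $B=[y,y+\eps]$. The components $X_j$ with $j\in A(X)$ are the $k$ largest, and $\kmax(X)$ is one of them. By a union bound and Lemma 1,
$$\Pr(\kmax(X)\in B)\ \leq\ \sum_{j=1}^p\Pr(j\in A(X),\ X_j\in B)\ \leq\ \eps\,\Ep\Big[\sum_{j\in A(X)}X_j^+\Big].$$
The last sum equals $\sum_{i=1}^k(\imax(X))^+$, which is at most $k\|X\|_\infty$. \ \QED

\textbf{Discussion of an application to multiple testing}

The smaller constant carries over to the application in \citet{kozbur}. Suppose that hypotheses $H_{0j}:\mu_j\leq0$ are tested with statistics $T=\mu+X$, where $X$ is as in Theorem 1. Let $I$ index the true nulls, and let $k$-\textsf{FWER} be the probability of rejecting $k$ or more of them. Assume $|I|\geq k$, since this probability is otherwise zero. Algorithm 2.1 of \citet{rw} is a step-down procedure based on critical values $\hat c_K$ indexed by sets $K$ of hypotheses. Their Theorem 2.1 states that if $\hat c_K\geq\hat c_I$ whenever $K\supseteq I$, then $k\text{-}\mathsf{FWER}\leq\Pr(\kmax(T_I)>\hat c_I)$, where $T_I=(T_j)_{j\in I}$.

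Let $q$ be the $1-\alpha$ quantile of $\kmax(X_I)$, and suppose that $\Pr(\hat c_I<q-\gamma)\leq\delta$ for some $\gamma,\delta\geq0$. Because $T_I\leq X_I$ componentwise, the event $\kmax(T_I)>\hat c_I$ implies that $\kmax(X_I)>q$, or $\kmax(X_I)\in[q-\gamma,q]$, or $\hat c_I<q-\gamma$. Theorem 1 bounds the probability of the second of these, giving
$$k\text{-}\mathsf{FWER}\ \leq\ \alpha+\gamma k\,\Ep[\|X_I\|_\infty]+\delta.$$

\textbf{Additional remarks}

First, for every $k$ there is an example in which the first inequality of Theorem 1 is asymptotically an equality as $\eps\downarrow0$. Take $p=2k-1$, $\theta_j=2\pi j/p$ and $X_j=\xi_1\cos\theta_j+\xi_2\sin\theta_j$, where $\xi_1,\xi_2$ are independent standard Gaussians. A half circle contains at most $k$ of the angles $\theta_j$, so at most $k$ components of $X$ are positive. The middle expression in Theorem 1 therefore equals $\eps\sum_j\Ep[X_j^+]=\eps p\,\phi(0)$. Ties have probability zero, so with $V$ and $s$ defined for each $j$ as in the proof of Lemma 1,
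$$\Pr(\kmax(X)\in[0,\eps])=\sum_{j=1}^p\int_0^\eps\Pr(\kmax(V+ts)=t)\,\phi(t)\,dt.$$
Here $V_l=(\xi_2\cos\theta_j-\xi_1\sin\theta_j)\sin(\theta_l-\theta_j)$. Almost surely, then, $V$ has $k-1$ positive components and $k-1$ negative components besides $V_j=0$, so that $\kmax(V+ts)=t$ for all small $t$. Each integrand thus tends to $\phi(0)$ as $t\downarrow0$, and
$$\lim_{\eps\downarrow0}\ \eps^{-1}\Pr(\kmax(X)\in[0,\eps])=p\,\phi(0)=\frac{2k-1}{\sqrt{2\pi}}.$$
As \citet{ck} note for such planar families, $\Ep[\|X\|_\infty]\leq\Ep[(\xi_1^2+\xi_2^2)^{1/2}]=\sqrt{\pi/2}$. The limit is therefore at least $k\,\Ep[\|X\|_\infty]/\pi$, so linear growth in $k$ cannot be avoided.

Second, the argument does not depend on centering. For any $\mu\in\mathbb R^p$, replacing $v$ by $\mu+v$ in the definition of $H$ proves Lemma 1 with $A(\mu+X)$ in place of $A(X)$. Apply this version to the intervals $B-\mu_j$ and sum over $j$. Any $k$ of the $X_j^+$ sum to at most $\sum_{i=1}^k(\imax(X))^+$, so both bounds of Theorem 1 hold for $\kmax(\mu+X)$ with unchanged right sides.

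Finally, let $Y_j=\mu_j+\sigma_jX_j$ with all $\sigma_j\geq\sigma>0$. Given $y$, put $W_j=(Y_j-y)/\sigma_j$, so that $W$ is a translate of $X$. If $\kmax(Y)\in[y,y+\eps]$, then at least $k$ components of $W$ are nonnegative and fewer than $k$ exceed $\eps/\sigma$. Hence $\kmax(W)\in[0,\eps/\sigma]$, and the preceding remark gives
$$\sup_{y\in\mathbb R}\Pr(\kmax(Y)\in[y,y+\eps])\ \leq\ \frac{\eps k}{\sigma}\,\Ep[\|X\|_\infty].$$

\begin{thebibliography}{99}
\setlength{\parskip}{0pt}

\bibitem[Belloni et~al.(2024)]{bfs}
Belloni, A., Fang, E.~X., and Shen, S. (2024). Anti-concentration inequalities for the difference of maxima of Gaussian random vectors. arXiv:2408.13348.

\bibitem[Chernozhukov et~al.(2015)]{cck}
Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \textit{Probability Theory and Related Fields}, 162:47--70.

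\bibitem[Chernozhukov et~al.(2026)]{cckk}
Chernozhukov, V., Chetverikov, D., Kato, K., and Koike, Y. (2026). Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474.

\bibitem[Chernozhukov and Koike(2026)]{ck}
Chernozhukov, V. and Koike, Y. (2026). Intrinsic geometry for Gaussian anti-concentration, bootstrap and approximations. arXiv:2612.24214.

\bibitem[Clarkson and Shor(1989)]{cs}
Clarkson, K.~L. and Shor, P.~W. (1989). Applications of random sampling in computational geometry, II. \textit{Discrete \& Computational Geometry}, 4:387--421.

\bibitem[Ding et~al.(2025)]{ding}
Ding, Y., Li, Q., Shi, Y., Sun, L., and Zhang, L. (2025). Gaussian multiplier bootstrap procedure for the $k$th largest coordinate of high-dimensional statistics. arXiv:2508.14400.

\bibitem[Giessing(2023)]{giessing}
Giessing, A. (2023). Anti-concentration of suprema of Gaussian processes and Gaussian order statistics. arXiv:2310.12119.

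\bibitem[Kozbur(2021)]{kozbur}
Kozbur, D. (2021). Dimension-free anticoncentration bounds for Gaussian order statistics with discussion of applications to multiple testing. arXiv:2107.10766.

\bibitem[Nazarov(2003)]{nazarov}
Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In \textit{Geometric Aspects of Functional Analysis}, pages 169--187. Springer.

\bibitem[Romano and Wolf(2007)]{rw}
Romano, J.~P. and Wolf, M. (2007). Control of generalized error rates in multiple testing. \textit{The Annals of Statistics}, 35(4):1378--1408.

\bibitem[Shen(2027)]{shen}
Shen, S. (2027). Near-optimal clusters in dependent Gaussian vectors. arXiv:2612.44832.

\bibitem[Stein(1981)]{stein}
Stein, C.~M. (1981). Estimation of the mean of a multivariate normal distribution. \textit{The Annals of Statistics}, 9(6):1135--1151.

\end{thebibliography}

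\end{document}
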